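# Minimization by Interpolation: Rates of Convergence at Degenerate Stationary Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a degenerate stationary point, Newton's method is in general only linearly convergent. Interpolation methods in several variables are usually analyzed at nondegenerate points, for iterates in general position.

We study the algorithm which interpolates the gradient of a smooth function at all previous iterates and moves to any stationary point of the interpolant. We assume that the iterates, and sufficiently many derivatives of the interpolants, stay bounded. Nothing else is assumed about the interpolating function or the position of the iterates.

Suppose the iterates tend to a stationary point of finite order, such as an isolated stationary point of an analytic function. We prove that the best iterate converges with R-order at least $p>1$, where $p$ is computed from a Hilbert function of the singularity. Stationary points of total multiplicity $M$ cost $O(M\log\log(1/\varepsilon))$ iterations, uniformly over compact smooth families of problems. For vector-valued interpolants, $p$ is best possible when the norm of the gradient is comparable to a sum of powers of the coordinates.

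## KEY WORDS

Unconstrained minimization, Nonpolynomial interpolation, Singular problems, Convergence rates, Milnor number.

## 1. Introduction

An interpolation algorithm for minimizing $f:\mathbb R^n\to\mathbb R$ fits a function $T$ to the information gathered so far, and takes a stationary point of $T$ as the next iterate.

Barzilai [1] argued that the order of such an algorithm does not depend on the interpolating function and is the same as in one dimension. In particular, values and gradients at two points would give quadratic convergence. His argument restricts $f$ and $T$ to a curve through the iterates and the solution. This curve changes at each step, however, and its derivatives need not remain bounded. In Section 4 we exhibit uniformly convex quadratics which match values and gradients at the last $n$ iterates, and whose minimizers converge only linearly.

There are two obstacles to a general theory. The first is geometric. Wolfe's secant method [16] has order $\tau_n$, the positive root of $\tau^{n+1}=\tau^n+1$, provided the iterates stay in general position [13, §11.3]. The method has to be modified to keep them so [7].

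The second is degeneracy. When the Hessian at the solution is singular, the methods of Newton and Broyden typically converge linearly (see [3]). Superlinear rates have been recovered by special methods for corank one [6, 9], and by deflation, which uses higher derivatives [11].

We show that both obstacles disappear if all previous gradients are interpolated. Suppose that the iterates converge to $z$, that $|\nabla f(x)|$ is bounded below by a power of $|x-z|$, and that the derivatives of each order of the interpolants stay bounded. Let $h(t)$ be the codimension of the space of polynomials that are $O(|\nabla f|^t)$ near $z$. Then the best iterate has R-order at least the root $p>1$ of

$$\int_0^\infty p^{-h(t)}\,dt=1 .$$

This guarantee is independent of the interpolating function.

The difficulty is that no useful bound holds for a single step, since the nodes may be arbitrarily badly placed. We therefore estimate a product of residuals. This product is a determinant, and a bad position of the nodes can only make the determinant smaller.

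Section 2 proves the rate, allowing also finite smoothness and several cluster points. Section 3 gives a bound in terms of multiplicity which is uniform in the problem. Section 4 treats sharpness.

## 2. Minimization by Interpolation

Throughout, $f$ is of class $C^\infty$, $F=\nabla f$, and $\rho(x)=|F(x)|$ is the Euclidean norm. A *run* is a sequence of points $x_k$ and maps $F_k$ with values in $\mathbb R^n$ such that

$$F_k(x_j)=F(x_j)\quad(j=0,\dots,k),\qquad F_k(x_{k+1})=0. \tag{1}$$

We call it a *Hermite run with $s$ derivatives* ($s\ge2$) if $F_k=\nabla T_k$, where the derivatives of $T_k$ of orders $0,\dots,s-1$ agree with those of $f$ at $x_0,\dots,x_k$. This is the algorithm of [1] with every point retained. Any zero of $F_k$ may be chosen in (1). We assume $\rho(x_k)>0$ for all $k$, since otherwise the problem has been solved.

**Assumption $A_r$** ($r\ge2$ an integer). The iterates lie in a compact set $\Omega$, and $\|F-F_k\|_{C^r}\le B$ for all $k$. Norms are taken over a fixed ball containing $\Omega$ in its interior. Assumption $A_\infty$ means that $A_r$ holds for every $r$.

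Remark 1 below gives interpolants for which the assumption holds automatically. We shall estimate

$$N(\varepsilon)=\#\{k:\rho(x_k)\ge\varepsilon\},\qquad 0<\varepsilon<1/e .$$

A null sequence $\varepsilon_k$ has *R-order at least $p$* if $\liminf\,(\log 1/\varepsilon_k)^{1/k}\ge p$. The *best iterate* at step $k$ is one of $x_0,\dots,x_k$ with least residual $\rho$.

For $k\ge1$ put $g_k(x)=F(x_k)\cdot(F-F_{k-1})(x)/\rho(x_k)$. These scalar functions are bounded in $C^r$, and (1) gives

$$g_k(x_j)=0\quad(j<k),\qquad g_k(x_k)=\rho(x_k). \tag{2}$$

Thus $\rho(x_k)\le C|x_k-x_j|$ for $j<k$. The iterates counted by $N(\varepsilon)$ are therefore $\varepsilon/C$-separated, and

$$N(\varepsilon)\le C\varepsilon^{-n}. \tag{3}$$

In particular $\rho(x_k)\to0$, and every cluster point is stationary.

Let $U$ be a subset of the ball on which $\rho\le1$, and let $0=t_0\le t_1\le\dots\le t_L$. An *expansion on $U$* with these exponents consists of functions $\varphi_0,\dots,\varphi_{L-1}$ and a constant $K$ with the following property, for some finite $r$. Every $g$ with $\|g\|_{C^r}\le1$ can be written on $U$ as

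$$g=\sum_{l<L}c_l\varphi_l+E,\qquad |c_l|\le K,\quad|\varphi_l|\le K\rho^{t_l},\quad|E|\le K\rho^{t_L}, \tag{4}$$

where the $c_l$ are constants.

Suppose we have such an expansion, and that $A_r$ holds. List the numbers $\log(1/\rho(x_k))$, for $k\ge1$ and $x_k\in U$, in nondecreasing order:

$$0\le b_0\le b_1\le\cdots .$$

This is possible by (3). The list need not be in chronological order.

Take the $L+1$ iterates belonging to $b_{i-L},\dots,b_i$. Form the matrix $(g_k(x_j))$, where $k$ and $j$ run chronologically over their indices. By (2) it is triangular, with determinant $\exp(-\sum_{l=0}^Lb_{i-l})$.

Now substitute (4) in each row and expand by multilinearity. A term in which some $\varphi_l$ occurs twice vanishes. In every other term, the rows are remainders and distinct functions $\varphi_l$. They can therefore be numbered so that row $l$ is bounded by $C\rho^{t_l}$, for $l=0,\dots,L$. As $l$ grows, $t_l$ increases and $b_{i-l}$ decreases. By the rearrangement inequality, each product in the Leibniz formula is at most $C\exp(-\sum t_lb_{i-l})$. Comparing with the value of the determinant gives

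**Lemma 1.** *Under $A_r$ and (4), the ordered residuals satisfy the difference inequality*

$$\sum_{l=0}^L(1-t_l)\,b_{i-l}\ge-C_1\qquad(i\ge L), \tag{5}$$

*where $C_1\ge0$ depends only on $n,L,K,B$.* □

To solve (5), let $q>1$ satisfy

$$\sum_{l=1}^L(t_l-t_{l-1})q^{-l}>1. \tag{6}$$

We may lengthen the expansion by appending zero functions and repeating the last exponent. This leaves the sum (6) unchanged. We have the identity

$$(1-q^{-1})\sum_{l=0}^L(1-t_l)q^{-l}=1-\sum_{l=1}^L(t_l-t_{l-1})q^{-l}+(t_L-1)q^{-L-1},$$

so after lengthening we may assume $\sum(1-t_l)q^{-l}<0$. This last sum tends to $1$ as $q\to\infty$. Hence it vanishes at some $\bar q>q$.

Put $\gamma_j=\sum_{l\le j}(1-t_l)\bar q^{\,j-l}$. Then $\gamma_0=1$ and $\gamma_L=0$. Also $\gamma_j\ge0$, because $1-t_l$ changes sign only once. With $S_i=\sum_{j<L}\gamma_jb_{i-j}$ and $C_2=C_1/(\bar q-1)$, inequality (5) becomes

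$$S_i-C_2\ge\bar q\,(S_{i-1}-C_2).$$

Moreover $b_i\le S_i\le\Gamma b_i$, where $\Gamma=\sum\gamma_j$. By (3), there is an index $i_0\ge L$, depending only on the constants, from which on $b_i\ge C_2+1$. Therefore $b_i\ge q^{\,i-i_0}/\Gamma$ for all $i\ge i_0$ in the list. We have proved

**Lemma 2.** *Under $A_r$, (4) and (6), the number of iterates in $U$ with $\rho(x_k)\ge\varepsilon$ is at most*

$$\frac{\log\log(1/\varepsilon)}{\log q}+C,$$

*where $C$ depends only on $q$, the exponents, $K$, $B$ and $\Omega$.* □

It remains to construct expansions. A stationary point $z$ has *finite order* if, for some $\mu\ge1$,

$$|x-z|^{\mu}\le C\rho(x)\quad\text{near }z. \tag{7}$$

By the Łojasiewicz inequality [12, Ch. IV], every isolated stationary point of a real analytic function has finite order.

For $t\ge0$, let $J_t$ be the space of polynomials that are $O(\rho^t)$ near $z$. Let $h(t)$ be its codimension in the space of all polynomials. We call $h$ the *Hilbert function* at $z$. It is nondecreasing, and $h(0)=0$. It is finite, since by (7) $J_t$ contains all monomials in $x-z$ of degree at least $\mu t$. Also $h(t)\ge t$, since $\rho\le C|x-z|$.

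Let $\mu<r\le\infty$. The *indicial equation* at $z$ is

$$\int_0^{r/\mu}p^{-h(t)}\,dt=1. \tag{8}$$

On $1<p<\infty$, the left side decreases continuously from $r/\mu>1$ to $0$. So (8) has a unique root $p_z>1$.

Fix $1<q<p_z$. There is a partition $0=u_0<\dots<u_m=\theta$, with $\theta$ finite and $\theta\le r/\mu$, whose lower Riemann sum satisfies

$$\sum_j(u_j-u_{j-1})q^{-h(u_j)}>1.$$

Put $L=h(\theta)$ and $t_l=\max\{u_j:h(u_j)\le l\}$. This Riemann sum is then exactly the sum in (6).

Choose a basis $\varphi_0,\dots,\varphi_{L-1}$ of the polynomials modulo $J_\theta$, adapted to the chain $J_{u_0}\supset\dots\supset J_{u_m}$. That is, $\varphi_l\in J_{u_j}$ whenever $l\ge h(u_j)$. Then $\varphi_l\in J_{t_l}$.

Let $r'=\lceil\mu\theta\rceil\le r$. A function $g$ with $\|g\|_{C^{r'}}\le1$ differs from its Taylor polynomial of degree $r'-1$ by $O(|x-z|^{r'})$, which is $O(\rho^\theta)$ by (7). Each of the finitely many monomials in that polynomial is a combination of the $\varphi_l$ plus an element of $J_\theta$. This gives

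**Lemma 3.** *If (7) holds with $\mu<r$, and $1<q<p_z$, then some neighborhood of $z$ has an expansion (4) which uses at most $r$ derivatives and satisfies (6).* □

Suppose all cluster points of a run have finite order. They form a compact set of isolated points, so they are finite in number. All but finitely many iterates lie in the neighborhoods supplied by Lemma 3. We apply Lemma 2 in each of these and let $q\uparrow p_z$. Note also that the best residual $\varepsilon_k$ at step $k$ satisfies $N(\varepsilon_k)\ge k$. The result is our main theorem.

**Theorem 1.** *Let a run satisfy $A_r$, $2\le r\le\infty$. Then $\nabla f(x_k)\to0$. If every cluster point $z$ satisfies (7) with some $\mu=\mu_z<r$, then*

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log\log(1/\varepsilon)}\le\sum_z\frac1{\log p_z},$$

*where the sum is over the cluster points and $p_z$ is the root of (8). In particular, if $x_k\to z$, the residual and the error of the best iterate have R-order at least $p_z$.* □

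At a nondegenerate point, $\mu=1$ and $h(t)=\binom{n+d}{n}$ for $d<t\le d+1$. Equation (8) becomes

$$\sum_{0\le d<r}p^{-\binom{n+d}{n}}=1. \tag{9}$$

For $r=2$ its root is $\tau_n$. We denote the root for $r=\infty$ by $\pi_n$.

In this case the whole sequence has the stated order. Let $x_k\to z$, and let $y_k$ be the unit vector along $x_k-x_{k-1}$. By the $C^2$ bound,

$$\nabla g_k(z)\cdot y_j=\frac{g_k(x_j)-g_k(x_{j-1})}{|x_j-x_{j-1}|}+o(1)\qquad(j\to\infty),$$

uniformly in $k$. Suppose $\rho(x_k)\ge\delta\rho(x_{k-1})$ along a subsequence, for some $\delta>0$. Nondegeneracy gives $|x_k-x_{k-1}|\le C\rho(x_k)$ along it. By (2), the difference quotient is then at least $1/C$ for $j=k$, and is zero for $j<k$. So the late vectors $y_k$ of the subsequence are uniformly separated, which is impossible on the unit sphere. Hence $\rho(x_k)/\rho(x_{k-1})\to0$, and eventually the last iterate is the best one.

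**Corollary.** *A run which satisfies $A_r$ and converges to a nondegenerate stationary point converges Q-superlinearly, with R-order at least the root of (9).* □

**Remark 1.** Let $H$ be the Sobolev space on $\mathbb R^n$ of an order exceeding $r+1+n/2$, which is the Hilbert space of a Matérn kernel. For $r=\infty$, take the space of a Gaussian kernel. Put $f_0=|x|^2/2$ and suppose $f-f_0\in H$. Let $T_k$ match the values and gradients of $f$ at $x_0,\dots,x_k$, with $\|T_k-f_0\|_H$ least. This is gradient-enhanced kriging.

Since $f$ is a competitor, $\|T_k-f_0\|_H\le\|f-f_0\|_H$. So the derivatives of $T_k-f_0$ up to order $r+1$ are bounded on $\mathbb R^n$, uniformly in $k$. Consequently $T_k$ has a minimizer, its stationary points lie in a fixed ball, and $A_r$ holds *from every starting point*.

In the Sobolev case, $A_r$ holds for any smooth $f$ as long as the iterates are bounded. One uses a cutoff of $f-f_0$ as the competitor.

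**Remark 2.** Suppose that, in a Hermite run satisfying $A_r$, $x_{k+1}$ is a global minimizer of $T_k$. Then

$$f(x_{k+1})\le\min_{j\le k}f(x_j)+C\min_{j\le k}|x_{k+1}-x_j|.$$

The last term tends to zero by compactness, so $f(x_k)$ converges. If distinct stationary points have distinct values, the whole sequence $x_k$ converges.

## 3. Multiplicity and Uniform Rates

The *multiplicity*, or Milnor number, of a stationary point $z$ is the dimension of its local algebra. This is the ring of smooth germs at $z$ modulo the ideal generated by the components of $F$. Nondegenerate points have multiplicity one.

We now construct expansions whose constants survive a perturbation of $f$, even when $z$ splits into a cluster of ill-conditioned points. We use the Malgrange preparation theorem [12, Ch. V] in the following form. Let $\Phi:(\mathbb R^N,0)\to(\mathbb R^N,0)$ be a smooth germ, and let $a_1,\dots,a_M$ span the smooth germs modulo the ideal generated by the components of $\Phi$. Then every smooth germ equals $\sum a_i\,(u_i\circ\Phi)$ for some smooth germs $u_i$.

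Let $f(x,\lambda)$ be smooth, with a finite-dimensional parameter $\lambda$. Put $F=\nabla_xf$ and $\rho=|F|$. Suppose $z=0$ has multiplicity $M$ at $\lambda=0$, and write $x=(\xi_1,\dots,\xi_n)$. Choose a basis $a_1=1,a_2(x),\dots,a_M(x)$ of the local algebra, and fix an integer $d\ge1$.

Apply the preparation theorem to $\Phi=(F,\lambda)$, and expand each $u_i$ in its first $n$ arguments. For each fixed smooth function $u$ we obtain

$$u(x)=\sum_{i\le M,\ |\beta|<d}c_{i\beta}(\lambda)\,a_i(x)F(x,\lambda)^\beta+O(\rho^d), \tag{10}$$

with smooth coefficients, uniformly for $(x,\lambda)$ near $0$. We need (10) uniformly in $u$ as well.

Apply the same theorem to the functions $\xi_ja_i$. Writing $a$ for the column of the $a_i$, we get

$$(\xi_jI-A_j(\lambda))\,a(x)=O(\rho).$$

Here $A_j(0)$ represents multiplication by $\xi_j$ in the local algebra, and so is nilpotent. Multiplying by the adjugate and using $a_1=1$ gives $\det(\xi_jI-A_j(\lambda))=O(\rho)$.

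Replace the roots of this polynomial by their real parts. This does not increase its modulus on the real line. We obtain a monic polynomial $P_j(\xi_j)=O(\rho)$ of degree $M$, with real roots that tend to $0$ with $\lambda$.

Let $\Pi_j$ be Hermite interpolation in the variable $\xi_j$ at the roots of $P_j^d$. Let $\|g\|_{C^{nMd}}\le1$, and write

$$g-\Pi_1\cdots\Pi_ng=\sum_{j=1}^n\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)g.$$

On a small cube about $0$, mixed divided differences of $g$ are bounded by its derivatives. By Newton's interpolation formula, the $j$th term on the right is $O(|P_j|^d)=O(\rho^d)$. By the same formula, $\Pi_1\cdots\Pi_ng$ has bounded coefficients and degree less than $Md$ in each variable. Applying (10) to these finitely many monomials proves (10) uniformly for all such $g$.

We therefore have an expansion (4) on a fixed neighborhood of $z$, with one constant $K$ for all small $\lambda$. Its functions are the $a_iF^\beta$, with exponents $|\beta|$, and $t_L=d$. The exponent rises from $j$ to $j+1$ at the index $l=M\binom{n+j}{n}$. With $q^{1/M}$ in place of $q$, condition (6) reads

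$$\sum_{j<d}q^{-\binom{n+j}{n}}>1.$$

This holds for any $1<q<\pi_n$ once $d$ is large. By Lemma 2, the neighborhood contributes at most $M\log\log(1/\varepsilon)/\log q+C$ to $N(\varepsilon)$.

Do this at each stationary point of $f(\cdot,0)$ in $\Omega$. On the rest of $\Omega$, $\rho$ is bounded below uniformly for small $\lambda$, so (3) bounds the number of iterates there. Covering a compact set of parameters by finitely many such neighborhoods, we obtain

**Theorem 2.** *Let $f(x,\lambda)$ be smooth, and let $\lambda$ range over a compact subset of a Euclidean space. Suppose that for each $\lambda$ the stationary points in $\Omega$ have total multiplicity at most $M$. For every $1<q<\pi_n$ there is an integer $r=r(n,M,q)$ such that every run satisfying $A_r$ obeys*

$$N(\varepsilon)\le\frac{M}{\log q}\,\log\log\frac1\varepsilon+C .$$

*The constant $C$ depends on the family, $\Omega$ and its ball, $q$ and $B$. It does not depend on $\lambda$, the starting point or the interpolants.* □

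In particular, if $A_\infty$ holds and $x_k$ tends to a point of multiplicity $M$, the best iterate has R-order at least $\pi_n^{1/M}$.

## 4. Sharpness of the Rates

We first construct slow runs at a stationary point $z=0$ near which

$$\rho(x)\asymp|\xi_1|^{\mu_1}+\dots+|\xi_n|^{\mu_n},\qquad \mu=\mu_1=\max_i\mu_i. \tag{11}$$

Here $\asymp$ denotes equality up to positive constant factors. This class includes all nondegenerate points. It also includes the sums $\sum\xi_i^{\mu_i+1}$, and all points where the leading homogeneous part of $f-f(0)$ has an isolated stationary point.

Choose rationally independent numbers $\omega_1=1/\mu$ and $\omega_i\ge1/\mu_i$, with $\omega_i$ close to $1/\mu_i$. On the curve

$$\psi(v)=(v^{\omega_1},\dots,v^{\omega_n})$$

we have $\rho\asymp v$ and $|\psi(v)|\asymp v^{1/\mu}$. The monomials restrict to distinct powers of $v$. Number them $\varphi_0,\varphi_1,\dots$ so that $\varphi_l(\psi(v))=v^{w_l}$, with $0=w_0<w_1<\cdots$.

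By (11), $J_t$ contains every monomial $x^\alpha$ with $\sum\alpha_i/\mu_i\ge t$. It contains no nonzero combination of the others, as restriction to $\psi$ shows when the $\omega_i$ are close enough to $1/\mu_i$. Hence

$$h(t)=\#\Big\{\alpha:\sum\alpha_i/\mu_i<t\Big\}. \tag{12}$$

The function $h_\omega(t)=\#\{l:w_l<t\}$ is at least $t$, and tends pointwise to $h(t)$ as $\omega_i\to1/\mu_i$. By dominated convergence, any strict upper bound on $\int q^{-h}$ persists for $\int q^{-h_\omega}$.

Fix $q>1$ and put $v_k=\exp(-q^k)$ and $x_k=\psi(v_k)$. We use only large indices, so that $|x_{k+1}|\le|x_k|/4$. Let $r>\mu$ be finite, put $\theta=r/\mu$, and define $L$ by $w_L<\theta\le w_{L+1}$.

Let $Q_k(x)$ be the determinant of the values of $\varphi_0,\dots,\varphi_L$ at $x,x_{k-1},\dots,x_{k-L}$, divided by $\prod_{j=1}^Lv_{k-j}^{w_{j-1}}$. This polynomial vanishes at $x_{k-1},\dots,x_{k-L}$. By the rearrangement inequality its coefficients are at most $L!$ in modulus, and

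$$|Q_k(x_i)|\le(L+1)!\,v_i^{w_L}\qquad(i<k-L).$$

At $x=x_k$ the diagonal term of the determinant dominates, so

$$Q_k(x_k)=(1+o(1))\prod_{j=1}^Lv_{k-j}^{\,w_j-w_{j-1}}.$$

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $|x|\le1/2$. Define

$$G_k(x)=v_{k-L-1}^{\,\theta-w_L}\Big[Q_k(x)-\sum_{i<k-L}Q_k(x_i)\,\chi\Big(\frac{x-x_i}{|x_i|}\Big)\Big].$$

The terms of the sum have disjoint supports, each containing only one iterate. The $i$th term has $C^r$ norm $O(v_i^{w_L-\theta})$. Thus $G_k$ is bounded in $C^r$ and vanishes at all earlier iterates. Also

$$G_k(x_k)\asymp v_k^{I},\qquad I=\int_0^\theta q^{-h_\omega(t)}dt.$$

If $q>p_z$, we can arrange $I<1$. The maps

$$F_{k-1}=F-F(x_k)\,G_k/G_k(x_k)$$

then satisfy (1), and $\|F-F_{k-1}\|_{C^r}=O(v_k^{1-I})\to0$.

If $I<1/s$, the functions

$$T_{k-1}(x)=f(x)-\big(G_k(x)/G_k(x_k)\big)^s\,F(x_k)\cdot(x-x_k)$$

define a Hermite run with $s$ derivatives, and $\|f-T_{k-1}\|_{C^r}=O(v_k^{1-sI})\to0$.

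For $r=\infty$, choose $\omega$ so that the required bound holds for the integral over $(0,\infty)$. Both constructions then work for every finite $r$, with the same points $x_k$. At step $k$ use an order $r_k$ that tends to infinity so slowly that the perturbation has $C^{r_k}$ norm at most $1$. The resulting run satisfies $A_\infty$.

For $f=\sum\xi_i^{\mu_i+1}$ the multiplicity is $M=\prod\mu_i$. Comparing (12) with the volume of a simplex gives $h(t)\ge Mt^n/n!$, and hence

$$\int_0^\infty q^{-h(t)}dt\le\Big(\frac{n!}{M\log q}\Big)^{1/n}.$$

**Theorem 3.** *Suppose (11) holds.*

*(a) For $\mu<r\le\infty$ and every $q>p_z$, there is a run satisfying $A_r$ and converging to $z$ with $\rho(x_k)\asymp\exp(-cq^k)$, for some $c>0$. Thus the root of (8) is the exact worst-case order over all runs.*

*(b) If $\int_0^\infty q^{-h}<1/s$, there is a Hermite run with $s$ derivatives which satisfies $A_\infty$ and has this rate. For $f=\sum\xi_i^{\mu_i+1}$ this is so whenever $\log q>s^nn!/M$. Thus the linear dependence on $M$ in Theorem 2 is necessary for Hermite runs too.* □

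We next give two constructions with convex scalar interpolants, for $f=|x|^2/2$. Both use the following observation. A singular positive semidefinite Toeplitz matrix of size $n+1$, with unit diagonal, is the Gram matrix of unit vectors $e_0,\dots,e_n\in\mathbb R^n$. The first $n$ and the last $n$ of these have the same Gram matrix, so an orthogonal map $W$ sends $e_j$ to $e_{j+1}$ for $j<n$. Any $n+1$ consecutive vectors of the sequence $e_k=W^ke_0$ then have the given Gram matrix.

For the first construction, let $0<\sigma<1$. Let $\nu\in(0,1)$ be the least eigenvalue of $(\sigma^{|i-j|})_{i,j=0}^n$, and put $\kappa=1/(1-\nu)$. Use the matrix $\kappa(\sigma^{|i-j|}-\nu\delta_{ij})$, and put $x_k=\sigma^ke_k$. Then $e_k\cdot x_{k-j}=\kappa\sigma^k$ for $j=1,\dots,n$. Therefore

$$T_{k-1}(x)=f(x)+\frac{(e_k\cdot x-\kappa\sigma^k)^2}{2(\kappa-1)}$$

matches values and gradients at $x_{k-1},\dots,x_{k-n}$. Its minimizer is $x_k$.

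For the second, use the tridiagonal matrix with off-diagonal entries $c=1/(2\cos\frac{\pi}{n+2})$. Its least eigenvalue is zero, and its leading block of size $n$ is positive definite. Let $q>\tau_n$ and $v_k=\exp(-q^k)$. We claim that for large $i$ there are unit vectors $d_i=e_i+o(1)$ satisfying

$$d_{i+j}\cdot d_i=\frac{v_{i+j-1}}{v_i}\;d_{i+j}\cdot d_{i+j-1}\qquad(j=2,\dots,n). \tag{13}$$

Put $d_i=e_i$ beyond a terminal index, and solve (13) backwards for $d_i$. The vectors $e_{i+2},\dots,e_{i+n}$ are independent and orthogonal to $e_i$. So the implicit function theorem gives a solution with

$$|d_i-e_i|\le C\Big(\max_{1\le j\le n}|d_{i+j}-e_{i+j}|+\frac{v_{i+1}}{v_i}\Big),$$

as long as the right side is small. The constant $C\ge1$ is independent of $i$, because $W$ is orthogonal. By induction,

$$|d_i-e_i|\le\sum_{j\ge i}C^{j-i+1}v_{j+1}/v_j,$$

which tends to zero as $i\to\infty$. Letting the terminal index tend to infinity along a subsequence proves the claim.

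Put $x_k=v_kd_k$ and $\ell_k(x)=d_k\cdot(x-x_{k-1})$. By (13), $\ell_k$ vanishes at $x_{k-1},\dots,x_{k-n}$. Also $\ell_k(x_k)=-(c+o(1))v_{k-1}$. Define

$$T_{k-1}(x)=f(x)-\frac{v_k}{2\ell_k(x_k)}\,\ell_k(x)^2\,\chi(x/v_{k-n-1}).$$

The cutoff vanishes near all older iterates. So $T_{k-1}$ matches values and gradients at every previous point, and $\nabla T_{k-1}(x_k)=0$. Finally

$$\|T_{k-1}-f\|_{C^3}=O\Big(\frac{v_k}{v_{k-1}v_{k-n-1}}\Big)\to0,$$

because $q>\tau_n$. In particular $T_{k-1}$ is uniformly convex for large $k$.

**Theorem 4.** *Let $f=|x|^2/2$.*

*(a) If values and gradients are interpolated only at the last $n$ iterates, convergence can be linear with any ratio $\sigma\in(0,1)$. The interpolants can be quadratics with a fixed positive spectrum.*

*(b) For every $q>\tau_n$ there is a Hermite run with $s=2$ and uniformly convex interpolants which satisfies $A_2$ and has order exactly $q$. Together with the Corollary, this shows that $\tau_n$ is the exact worst-case order of such runs.* □

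## Summary and Conclusion

When all gradients are retained and the iterates and interpolants stay bounded, minimization by interpolation has a guaranteed order which does not depend on the interpolating function. In this sense the principle proposed in [1] is correct. The order is given by (8), and it depends on the dimension, the singularity and the smoothness. It exceeds one at every stationary point of finite order $\mu<r$, although the algorithm uses no knowledge of the corank or the multiplicity.

For $n=1$ and $r=\infty$, a zero of $f'$ of multiplicity $\mu$ gives $p=1+1/\mu$. For $n=2$ and $r=\infty$, the functions $\xi_1^2+\xi_2^2$, $\xi_1^4+\xi_2^2$ and $\xi_1^4+\xi_2^4$ give approximately $1.55$, $1.22$ and $1.11$. Newton's method converges only linearly on the last two.

Memory matters more than the one-dimensional theory suggests. By Theorem 4(a), values and gradients at $n$ points do not guarantee superlinear convergence.

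The proofs of Theorems 1 and 2 never use that $F$ is a gradient. They apply equally to smooth systems of equations.

The one-dimensional theory of interpolation methods at multiple zeros is due to Traub [15] and Stewart [14]. Bounding a determinant by expanding its rows in Taylor series is the method of Bombieri and Pila [2]. Triangular matrices were used to bound products of errors of greedy algorithms by DeVore, Petrova and Wojtaszczyk [5]. The spaces $J_t$ are real analogues of the fractional integral closures of Lejeune-Jalabert and Teissier [10]. For kernel methods using exact function values, de Freitas, Smola and Zoghi [4] obtain a nearly exponential rate at a nondegenerate optimum, and Iwazaki [8] obtains worst-case global rates from determinants of kernel matrices. Those rates are not superlinear.

We have counted evaluations in exact arithmetic, and have ignored the cost of finding a zero of the model. The additive constants may be large. At degenerate points, the R-order is proved for the best iterate only, and nonisolated stationary points are not covered. Our guarantees use only the gradient data. Apart from Theorem 4(b), we have therefore bounded the worst-case order of Hermite runs from both sides without determining it exactly.
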